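\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tB}{\widetilde B}

\title{One Operation at a Time: Short Proofs of the Regret Bounds\\ for Multi-Agent Neural Architecture Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Agent Neural Architecture Search (MANAS), $N$ agents each choose one of $K$ operations and learn from a shared loss over $T$ rounds. The main guarantee is a cumulative regret of $\mathcal{O}(N\sqrt{TK\log K})$, and a least-squares variant has exponentially small simple regret. The existing proofs rely on the regret theorem for EXP3, the spectral analysis of ComBand and a martingale concentration inequality. We prove both guarantees from first principles, using the fact that each agent credits only one operation per round. The cumulative bound takes two displayed lines and holds whatever policies the other agents follow. The simple-regret bound, whose statement needs a correction, follows from one row of the normal equations and Bernoulli's inequality. It also loses its factor $N$ in the exponent.
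\end{abstract}

\section{Introduction}

Choosing one of $K$ operations on each of $N$ edges of a network gives $K^N$ candidate architectures. Lopes et al.~\cite{manas} avoid searching this space directly by placing a bandit learner on every edge. Their main result \cite[Theorem 2]{manas} is that, with softmax sampling (MANAS), the regrets of the agents sum to at most $2N\sqrt{TK\log K}$. They also give an exponential bound on the simple regret of a least-squares variant, MANAS-LS \cite[Theorem 1]{manas}.

Both proofs delegate their work to tools built for general vectors of loss estimates. The estimates that matter here have at most one nonzero entry per agent. If this is used before any inequality is applied, each proof becomes a computation with scalars.

Our contributions are:
(1) a self-contained proof of the main theorem, with $\sqrt2$ in place of $2$ and without freezing the other agents;
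(2) a self-contained proof of the simple-regret bound that needs no eigenvalue estimate and no concentration theorem, and improves the exponent by a factor of at least $N/2$; and
(3) two examples showing why the statements must be read as we read them.
The proofs, in Appendices~\ref{app:factor} and~\ref{app:theory}, invoke no result from the bandit literature.

\section{Related work}

MANAS runs EXP3~\cite{auer} on every edge, so the closest earlier proofs are the loss-based analyses in \cite[Theorem 3.1]{bubeck} and \cite[Chapter 11]{lattimore}; see \cite[Proposition A.4]{zhang} for a compact recent variant. These analyses 1) prove a second-order inequality for exponential weights on vectors of estimates, 2) identify its linear term with the incurred loss, and 3) bound its quadratic term. We keep their potential, their elementary inequalities and their constant, and we take the identity $\E[1/p]=K$ from~\cite{bubeck}. The simplification is to compute the change of the potential from the one weight that moves, which replaces the three steps by a single line. It shortens the classical argument and is not a new mechanism. That only one weight moves is well known, and is used in~\cite{sato} to speed up the algorithm. Summing the regrets of independent learners under additive losses appears in \cite[Appendix F.3]{maiti}.

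MANAS-LS combines the Zipf sampling of~\cite{abbasi} with the estimator of ComBand~\cite{comband}. The proof in~\cite{manas} bounds that estimator through a smallest eigenvalue and applies Azuma's inequality. The related guarantees in~\cite{abbasi,xiong} use Bernstein-type inequalities, together with an optimal design in~\cite{xiong}. We use two known ideas instead. The first is that the pseudo-inverse estimator simplifies under product distributions, as shown by Swaminathan et al.~\cite{slate}; we need only a weak form of this, which we derive. The second is the bound of an exponential by its chord, which underlies the inequalities of Hoeffding~\cite{hoeffding}.

\section{Preliminary: Multi-agent Online Learning}

\paragraph{The protocol.}
Let $K\ge2$ and $[K]=\{1,\dots,K\}$. An environment $\nu$ is an arbitrary sequence of losses $\cL_1,\dots,\cL_T:[K]^N\to[0,1]$, fixed in advance as in \cite[Appendix D]{manas}. Sequences drawn at random before the game are covered by conditioning on them. In round $t$, agent $i$ draws an operation $a^i_t$ from a distribution $\pi^i_t$ determined by the past. Given the past, these draws are independent. All agents then observe $\ell_t=\cL_t(a_t)$. Our proofs also allow any noisy $\ell_t\in[0,1]$ whose mean, given the past and $a_t$, is $\cL_t(a_t)$.

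We write $\E_t$ for expectation given the rounds before $t$, and $(k,a^{-i})$ for the architecture $a$ with its $i$th entry replaced by $k$. The losses are \emph{linear} if $\cL_t(a)=\sum_i\beta^i_t[a^i]$ for some real numbers $\beta^i_t[k]$.

\paragraph{Notions of regret.}
The regret of agent $i$, the joint regret, and the simple regret of a recommendation $a_{T+1}$ are
\begin{align*}
\cR^i_T&=\max_k\,\E\sum_{t=1}^T\big(\cL_t(a_t)-\cL_t(k,a^{-i}_t)\big),\\
\cR_T&=\max_a\,\E\sum_{t=1}^T\big(\cL_t(a_t)-\cL_t(a)\big),\qquad
r_T=\max_a\,\E\,\frac1T\sum_{t=1}^T\big(\cL_t(a_{T+1})-\cL_t(a)\big).
\end{align*}
Let $\cR^{\star,i}_T$ be the supremum of $\cR^i_T$ over all environments and all constant plays $a^{-i}_t=a^{-i}$ of the other agents. The main theorem of~\cite{manas} bounds $\sum_i\cR^{\star,i}_T$.

\paragraph{Credit assignment.}
For an agent whose probabilities are all positive, put
\[
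p^i_t=\pi^i_t[a^i_t],\qquad
b^i_t[k]=\frac{\ell_t\,\mathbf 1\{a^i_t=k\}}{\pi^i_t[k]},\qquad
\tB^i_t[k]=\sum_{s=1}^t b^i_s[k].
\]
The event $a^i_t=k$ has conditional probability $\pi^i_t[k]$, and conditioning on it does not change the law of $a^{-i}_t$. Hence
\begin{equation}\label{eq:means}
\E_t\,b^i_t[k]=\E_t\,\cL_t(k,a^{-i}_t),\qquad
\E_t\,\frac1{p^i_t}=\sum_{k=1}^K\frac{\pi^i_t[k]}{\pi^i_t[k]}=K.
\end{equation}

\section{Adversarial Implementations}

We recall the two algorithms and say what is proved about each.

\subsection{MANAS-LS}

\paragraph{Least-squares estimates.}
Let $Z(a)\in\{0,1\}^{NK}$ have entries $\mathbf 1\{a^i=k\}$. The estimate analysed in \cite[Appendix D.1]{manas} is
\[
\tilde\beta_t=\ell_t\,P_t^\dagger Z(a_t),\qquad P_t=\E_t\big[Z(a_t)Z(a_t)^{\mathsf T}\big],
\]
where $\dagger$ denotes the pseudo-inverse.

\paragraph{Zipf sampling.}
Agent $i$ ranks its operations by increasing $\sum_{s<t}\tilde\beta^i_s[k]$, breaking ties arbitrarily. It plays the operation of rank $j$ with probability $1/(j\,\overline{\log}K)$, where $\overline{\log}K=1+\frac12+\dots+\frac1K$. After round $T$ it recommends the operation of rank one. For linear losses with average gap $\Delta$, we show in Appendix~\ref{app:ls} that $r_T\le NKe^{-T/H}$ with $H=4K\,\overline{\log}K/\Delta^2$.

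\subsection{MANAS}

\paragraph{Softmax sampling.}
Here the losses need not be linear. For a parameter $\eta>0$, agent $i$ plays
\begin{equation}\label{eq:softmax}
\pi^i_{t+1}[k]=\frac{e^{-\eta\tB^i_t[k]}}{W^i_t},\qquad W^i_t=\sum_{j=1}^Ke^{-\eta\tB^i_t[j]}.
\end{equation}
The minus sign is not printed in~\cite{manas}, but it is needed for the rule to be EXP3 on losses, as the proof there assumes. We show in Appendix~\ref{app:manas} that the regrets of the agents sum to at most $N\sqrt{2TK\ln K}$.

\section{Discussion}

\paragraph{On the notion of cumulative regret.}
For nonlinear losses, the main theorem cannot be extended to the joint regret. The usual example has loss $0$ at one uniformly hidden architecture and loss $1$ elsewhere. In $T=\lfloor K^N/2\rfloor$ rounds, any algorithm misses that architecture with probability at least $1/2$. Some environment therefore has $\cR_T\ge T/2$, which is not $\mathcal O(N\sqrt{TK\log K})$ as $N$ grows. For linear losses the extension does hold, and Theorem~\ref{thm:main} includes it.

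\paragraph{On the statement for MANAS-LS.}
Theorem 1 of~\cite{manas} differs from its proof in three places, and we follow the proof.

First, the statement prints $H$ as $N$ times the smallest cumulative gap, and is false in that form. Take $K=2$, $\beta^i_1=(\frac1{2N},\frac1N)$ and $\beta^i_t=0$ for $t>1$. The printed $H$ is $1/2$ for every $T$. Yet by~\eqref{eq:row} below, an agent errs whenever it tries its better operation in round one, which happens with probability $1/2$.

Second, the proof recommends the operation of rank one. A fresh Zipf sample would be wrong with probability at least $1-1/\overline{\log}K$.

Third, the proof bounds the simple regret by the probability of error, which presumes the factor $1/T$ in $r_T$. Without that factor the decay is still exponential: since $u\le e^{u/2}$, our bound gives $Tr_T\le NKHe^{-T/(2H)}$.

\paragraph{On the exponent.}
The proof in~\cite{manas} arrives at $NKe^{-T/H'}$ with $H'=2N\,\overline{\log}K/(\lambda_{\min}\Delta^2)$, writing $\log K$ for the Zipf normaliser. Here $\lambda_{\min}$ is the least nonzero eigenvalue of $P_t$ under uniform sampling. The difference of two coordinate vectors of one agent is an eigenvector with eigenvalue $1/K$, so $H'\ge NH/2$. Our bound is thus at least as strong whenever $N\ge2$. For a single agent, our exponent is within a factor of two of theirs.

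\section{Conclusions}

Both guarantees for multi-agent architecture search follow from elementary scalar inequalities. For MANAS, one term of the softmax normaliser changes per round, and tracking it gives the regret bound. For MANAS-LS, least squares produces the same rankings as importance weighting, so its analysis needs no spectral estimates.

\begin{thebibliography}{99}
\bibitem{abbasi} Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: Stochastic \& adversarial best-arm identification. COLT, 2018. Revised version: arXiv:2604.14860.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32(1):48--77, 2002.
\bibitem{bubeck} S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn. 5(1):1--122, 2012.
\bibitem{comband} N. Cesa-Bianchi, G. Lugosi. Combinatorial bandits. J. Comput. Syst. Sci. 78:1404--1422, 2012.
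\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58:13--30, 1963.
\bibitem{lattimore} T. Lattimore, C. Szepesv\'ari. Bandit Algorithms. Cambridge University Press, 2020.
\bibitem{manas} V. Lopes, F. M. Carlucci, P. M. Esperan\c{c}a, M. Singh, A. Yang, V. Gabillon, H. Xu, Z. Chen, J. Wang. MANAS: Multi-agent neural architecture search. arXiv:1909.01051.
\bibitem{maiti} A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.
\bibitem{sato} R. Sato, S. Ito. Fast EXP3 algorithms. arXiv:2512.11201, 2025.
\bibitem{slate} A. Swaminathan, A. Krishnamurthy, A. Agarwal, M. Dud\'ik, J. Langford, D. Jose, I. Zitouni. Off-policy evaluation for slate recommendation. NeurIPS, 2017. arXiv:1605.04812.
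\bibitem{xiong} Z. Xiong, R. Camilleri, M. Fazel, L. Jain, K. Jamieson. A/B testing and best-arm identification for linear bandits with robustness to non-stationarity. arXiv:2307.15154, 2023.
\bibitem{zhang} M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.
\end{thebibliography}

\appendix

\section{Factorizing the Regret}\label{app:factor}

For linear losses and any architecture $a$,
\[
\cL_t(a_t)-\cL_t(a)=\sum_{i=1}^N\big(\beta^i_t[a^i_t]-\beta^i_t[a^i]\big)
=\sum_{i=1}^N\big(\cL_t(a_t)-\cL_t(a^i,a^{-i}_t)\big).
\]
Summing over $t$ and taking expectations gives $\cR_T\le\sum_i\cR^i_T$, as in \cite[Appendix C]{manas}. We use this only for the last sentence of Theorem~\ref{thm:main}.

\section{Theoretical Guarantees}\label{app:theory}

The two proofs are independent of each other.

\subsection{MANAS-LS}\label{app:ls}

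\begin{theorem}\label{thm:ls}
Let the losses be linear and let $\Delta>0$. Suppose each agent $i$ has an operation $k^\star_i$ with $\sum_{t=1}^T(\beta^i_t[k]-\beta^i_t[k^\star_i])\ge T\Delta$ for all $k\ne k^\star_i$. Then MANAS-LS satisfies
\[
r_T\le\Prob\big(a_{T+1}\ne(k^\star_1,\dots,k^\star_N)\big)\le N(K-1)\,e^{-T/H},
\qquad H=\frac{4K\,\overline{\log}K}{\Delta^2}.
\]
\end{theorem}

\begin{proof}
\emph{Removing the matrix.} The matrix $P_t$ is a combination of all the $Z(a)Z(a)^{\mathsf T}$ with positive coefficients, so its range contains every $Z(a)$. Hence $P_t\tilde\beta_t=\ell_tZ(a_t)$. By independence of the agents, row $(i,k)$ of this equation, divided by $\pi^i_t[k]$, reads
\begin{equation}\label{eq:row}
\tilde\beta^i_t[k]+\sum_{m\ne i}\sum_{j=1}^K\pi^m_t[j]\,\tilde\beta^m_t[j]=b^i_t[k].
\end{equation}
The double sum does not depend on $k$. So agent $i$ ranks its operations exactly as $\tB^i$ does.

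\emph{Comparing two operations.} Fix $i$ and $k\ne k^\star_i$, and put
\[
M=K\,\overline{\log}K,\qquad \varepsilon=\Delta/2,\qquad x_t=b^i_t[k^\star_i]/M,\qquad y_t=b^i_t[k]/M.
\]
Every Zipf probability is at least $1/M$, so $x_t,y_t\in[0,1]$. At most one of them is nonzero. Apply Bernoulli's inequality, $z^u\le1+(z-1)u$ for $z>0$ and $u\in[0,1]$, with $z=1+\varepsilon$ if $y_t=0$ and with $z=(1+\varepsilon)^{-1}\le1-\varepsilon+\varepsilon^2$ otherwise. In both cases
\[
(1+\varepsilon)^{x_t-y_t}\le1-\varepsilon(y_t-x_t)+\varepsilon^2y_t.
\]
By~\eqref{eq:means} we have $\E_t\,y_t\le1/M$ and $\E_t(y_t-x_t)=d_t/M$, where $d_t=\beta^i_t[k]-\beta^i_t[k^\star_i]$ is deterministic. So the conditional mean of the left side is at most $\exp((\varepsilon^2-\varepsilon d_t)/M)$. Markov's inequality and successive conditioning give
\[
\Prob\big(\tB^i_T[k]\le\tB^i_T[k^\star_i]\big)
\le\E\prod_{t=1}^T(1+\varepsilon)^{x_t-y_t}
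\le e^{T(\varepsilon^2-\varepsilon\Delta)/M}=e^{-T/H}.
\]
A wrong recommendation requires one of these $N(K-1)$ events. It costs at most $1$ in average loss, and the correct recommendation costs nothing.
\end{proof}

\subsection{MANAS}\label{app:manas}

\begin{theorem}[Main theorem]\label{thm:main}
Let agent $i$ follow~\eqref{eq:softmax} with $\eta=\sqrt{2\ln K/(TK)}$. In every environment, and for any policies of the other agents, $\cR^i_T\le\sqrt{2TK\ln K}$. In particular, MANAS satisfies
\[
\sum_{i=1}^N\cR^{\star,i}_T\le N\sqrt{2TK\ln K}.
\]
When all agents follow~\eqref{eq:softmax} together, the same bound holds for $\sum_i\cR^i_T$ and, if the losses are linear, for $\cR_T$.
\end{theorem}

\begin{proof}
Drop the index $i$. Round $t$ changes one term of $W_{t-1}$. That term is a fraction $p_t$ of the sum, and it is multiplied by $e^{-\eta\ell_t/p_t}$. Using $\ln u\le u-1$, then $e^{-x}-1\le-x+x^2/2$ for $x\ge0$ and $\ell_t\le1$, we get
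\[
\ln\frac{W_t}{W_{t-1}}\le p_t\big(e^{-\eta\ell_t/p_t}-1\big)\le-\eta\ell_t+\frac{\eta^2}{2p_t}.
\]
Sum over $t$. Since $W_0=K$ and $\ln W_T\ge-\eta\tB_T[k]$ for every $k$,
\[
\sum_{t=1}^T\ell_t-\tB_T[k]\le\frac{\ln K}{\eta}+\frac\eta2\sum_{t=1}^T\frac1{p_t}.
\]
Taking expectations with~\eqref{eq:means} gives $\cR^i_T\le(\ln K)/\eta+\eta TK/2=\sqrt{2TK\ln K}$.

Constant plays are among the permitted policies of the other agents, so this also bounds $\cR^{\star,i}_T$. Sum over $i$, and use Appendix~\ref{app:factor} for the claim about $\cR_T$.
\end{proof}

\end{document}
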